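\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trop}{trop}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
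\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\mm}{\mathfrak{m}}

\title[The image of the Gaussian entropy map need not be pure]{The image of the Gaussian entropy map over real Puiseux series need not be pure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The entropy map sends a lattice of rank $d$ over a valued field to the valuations of the determinants of its coordinate projections. El Maazouz conjectured that, over generalized Puiseux series, its image is a polyhedral fan whose maximal cones all have dimension $d(d+1)/2$. For real coefficients we disprove this for every $d\ge 58$: the dimension of a maximal cone can fall short by any integer up to $\lfloor d/58\rfloor^2$. Moreover, the cone over any finite simplicial complex, times a linear space, is a local model of this image once $d$ is large. Both statements carry over to the logarithmic limit set of the principal minors of real positive definite matrices. For a coefficient field of characteristic zero, the conjecture holds for all $d$ exactly when the field contains an algebraic closure of $\Q$.
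\end{abstract}

\maketitle

\section{Introduction and notation}\label{sec:intro}

The Gaussian entropy map of a non-archimedean valued field was defined by El Maazouz in \cite{EM22}. That paper ends with a prediction about the shape of the image of the map. Here we determine, for coefficient fields of characteristic zero, when the prediction is correct, and we measure how badly it fails otherwise. We first recall the map and its relation to ordinary Gaussian vectors.

\subsection{Entropy of lattices and of real Gaussian vectors}
Throughout, $k$ is a field of characteristic zero and $\K$ is the field of generalized Puiseux series with coefficients in $k$ and real exponents. Its valuation is $\val$ and its valuation ring is $\Ocal$. A \emph{lattice} is a module $\Lambda=A\Ocal^d$ with $A\in\GL_d(\K)$. Over a local field, lattices are the supports of non-degenerate Gaussian measures, and the entropies of the marginals are
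\[
h_I(\Lambda)=\min_{|J|=|I|}\val(\det A_{I\times J}),\qquad I\subset[d]\coloneqq\{1,\dots,d\}.
\]
The same formula defines the \emph{entropy map} $H(\Lambda)=(h_I(\Lambda))_{I\subset[d]}$ over $\K$. We write $\Ecal_d\subset\R^{2^d}$ for its image and put
\[
N_d\coloneqq \frac{d(d+1)}2 .
\]
By \cite{EM22}, the set $\Ecal_d$ lies in the \emph{supermodular cone} $\Scal_d$, which is defined by $h_\emptyset=0$ and
\[
h_{I\cup i}+h_{I\cup j}\le h_I+h_{I\cup\{i,j\}}\qquad\text{for distinct } i,j\notin I .
\]
We call $h$ \emph{strictly supermodular} if all these inequalities are strict.

The case $k=\R$ has a classical meaning. A real Gaussian vector with covariance matrix $\Sigma$ in the positive definite cone $\PD_d$ has entropy vector $H(\Sigma)=(-\log\det\Sigma_{I\times I})_I$, up to normalization. Al Ahmadieh, Rinc\'on, Vinzant and Yu \cite{ARVY24} described the limit of $\varepsilon H(\PD_d)$ as $\varepsilon\to0$. Up to sign this is the logarithmic limit set of the principal minors of positive definite matrices. It is a polyhedral fan, and it equals $\Ecal_d$ for $k=\R$ (see Remark \ref{rem:real}).

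\subsection{Main results}
El Maazouz computed $\Ecal_2$ and $\Ecal_3$. At the end of \cite[Section 5]{EM22} he conjectured that $\Ecal_d$ is always a polyhedral fan that is \emph{pure} of dimension $N_d$, meaning that all its maximal cones have this dimension. The coefficient field is not named there, but the reference given for $\K$ is \cite{ABGJ18}, where it is $\R$. For this field the conjecture is false.

\begin{theorem}\label{thm:real}
Let $k=\R$ and $d\ge58$. For every integer $s$ with $0\le s\le\lfloor d/58\rfloor^2$, there is a strictly supermodular point of $\Ecal_d$ near which $\Ecal_d$ coincides with an affine space of dimension $N_d-s$. Hence every fan structure on $\Ecal_d$ has a maximal cone of each of these dimensions.
\end{theorem}

The loss of dimension cannot exceed $N_d$, so its order of growth $d^2$ is the largest possible. We do not claim that the number $58$ is optimal.

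Purity is not the only local property that fails. For a simplicial complex $\Delta$ on $[r]$, consider the fan
\[
C(\Delta)\coloneqq\{u\in\R_{\ge0}^r:\supp(u)\in\Delta\}.
\]

\begin{theorem}\label{thm:universal}
Let $k=\R$ and let $\Delta$ be a simplicial complex on $[r]$. For all sufficiently large $d$, some strictly supermodular point has a neighborhood in $\Ecal_d$ that is affinely isomorphic to a neighborhood of the origin in $C(\Delta)\times\R^{N_d-r}$.
\end{theorem}

Finally we decide the conjecture for every coefficient field of characteristic zero.

\begin{theorem}\label{thm:fields}
Let $k$ have characteristic zero.
\begin{enumerate}[label=(\arabic*)]
\item If $k$ contains an algebraic closure of $\Q$, then $\Ecal_d$ is a pure polyhedral fan of dimension $N_d$ for every $d$.
\item Otherwise there is an integer $d_0=d_0(k)$ such that, for every $d\ge d_0$, some point of $\Ecal_d$ has a neighborhood in $\Ecal_d$ that lies in an affine space of dimension $N_d-\lfloor d/d_0\rfloor^2$.
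\end{enumerate}
\end{theorem}

The closest earlier work is \cite{ARVY24}, which identifies $\Ecal_d$ with the supermodular part of a tropical flag variety. Part (1) of Theorem \ref{thm:fields} is a short consequence of that identification and standard tropical geometry. The new results are the negative ones. Logarithmic limit sets of real semialgebraic sets need not be pure in general \cite{Ale13}. On the other hand, positive tropical Grassmannians are pure \cite{SW05}, and so are all chirotropical Grassmannians of rank $3$ on $6$, $7$ or $8$ elements \cite{AE24}. We know of no earlier example of a real tropical Grassmannian or flag variety that is not pure. Corollary \ref{cor:grass} gives one for Grassmannians.

Our method belongs to the tradition of Mn\"ev's universality theorem \cite{Mne88}, which encodes polynomial equations in configurations of vectors. Matroid realization spaces have been used to find singular tropical realization spaces \cite{KP11} and singular initial degenerations of Grassmannians \cite{CL23}. To bound a local dimension we need more than a singularity type. We must know the valuations of all $2^d$ minors, on all matrices whose valuation vector is near a given one, since a single unplanned cancellation could restore a missing direction. Theorem \ref{thm:transfer} provides this information. It uses two known ideas: multiplicative relations can be recorded by balanced cycles, as in gain graphs \cite{Zas91}, and generic parameters can suppress unwanted coincidences, as in \cite{LV13,KY22}.

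Section \ref{sec:background} fixes the tools. Section \ref{sec:blocks} places quadratically many copies of a tropical Grassmannian in $\Ecal_d$, and Section \ref{sec:cross} places systems of cross-ratio equations in tropical Grassmannians. Theorem \ref{thm:real} is proved in Section \ref{sec:nonpure}, and Theorems \ref{thm:universal} and \ref{thm:fields} in Section \ref{sec:universal}.

\section{Background on Puiseux series and tropical flags}\label{sec:background}

\subsection{Generalized Puiseux series}
The elements of $\K$ are the series $\sum_{\alpha\in\R}a_\alpha t^\alpha$, with $a_\alpha\in k$, that have only finitely many nonzero terms below any given exponent. The field $\K$ is complete, so Hensel's lemma holds. Its value group is $\R$ and its residue field is $k$. We write $\mm$ for the maximal ideal of $\Ocal$, and a bar for reduction modulo $\mm$. A form over $k$ is \emph{anisotropic} if it has no nontrivial zero over $k$.

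\begin{lemma}\label{lem:aniso}
Let $F$ be a polynomial over $\Ocal$ that has the same degree as $\bar F$, and suppose that the top degree form of $\bar F$ is anisotropic. Then every zero of $F$ over $\K$ has coordinates in $\Ocal$ and reduces to a zero of $\bar F$.
\end{lemma}

\begin{proof}
Suppose that $F(y)=0$ and $\min_i\val(y_i)=-\delta<0$. Multiply the equation by $t^{\delta\deg F}$ and reduce. This shows that the nonzero vector $\overline{t^\delta y}$ is a zero of the top degree form of $\bar F$, a contradiction. So $y$ has coordinates in $\Ocal$, and $\bar F(\bar y)=0$.
\end{proof}

\subsection{Flags and Grassmannians}
The \emph{flag minors} of a $d\times d$ matrix $A$ are $D_I(A)\coloneqq\det A_{I\times[|I|]}$, with $D_\emptyset=1$. Define
\begin{align*}
\Fcal_d&\coloneqq\{(\val D_I(A))_{I\subset[d]} : A\in\K^{d\times d}\text{ lower triangular, all } D_I(A)\ne0\},\\
\Gcal_{a,b}&\coloneqq\{(\val\det B_{I\times J})_{|I|=|J|\ge1} : B\in\K^{a\times b}\text{ has no vanishing minor}\}.
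\end{align*}
The minors of $B$ are, up to sign, the maximal minors of $(\Id\,|\,B)$ other than $\det\Id$. So $\Gcal_{a,b}$ is the part of the tropical Grassmannian \cite{SS04} of $a$-planes in $\K^{a+b}$ that comes from $\K$-points, with one Pl\"ucker coordinate normalized. For $k=\R$ we call it the \emph{real tropical Grassmannian}.

Multiplying the $j$-th column of $A$ by $t^{cj}$ for every $j$ shows that
\begin{equation}\label{eq:theta}
\Fcal_d+\R\theta=\Fcal_d,\qquad\text{where }\theta_I\coloneqq\binom{|I|+1}{2}.
\end{equation}
The vector $\theta$ is strictly supermodular.

\begin{proposition}[{\cite[Section 3]{ARVY24}}]\label{prop:ARVY}
We have $\Ecal_d=\Fcal_d\cap\Scal_d$.
\end{proposition}

\begin{proof}
We quote two lemmas of \cite{ARVY24}, transposed and in our sign convention. Let $A\in\GL_d(\K)$. Lemma 3.4 there says that $\val D_I(AC)=h_I(A\Ocal^d)$ for all $I$ when $C\in k^{d\times d}$ is generic. Adding multiples of earlier columns to later ones makes $AC$ lower triangular and preserves its flag minors. Together with $\Ecal_d\subset\Scal_d$, this gives one inclusion. Lemma 3.3 there says that if $A$ is lower triangular and $I\mapsto\val D_I(A)$ is supermodular, then $\val D_I(A)\le\val\det A_{I\times J}$ whenever $|I|=|J|$. This gives the other inclusion.
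\end{proof}

\begin{remark}\label{rem:real}
Let $k=\R$. By \cite[Theorem 4.1]{ARVY24}, the set $\Fcal_d\cap\Scal_d$ is the negative of the logarithmic limit set of the principal minors of real positive definite matrices. In particular it is a polyhedral fan. So Theorems \ref{thm:real} and \ref{thm:universal} also describe the entropy vectors of real Gaussian vectors at large scale.
\end{remark}

\subsection{Local isomorphisms}
Let $(X,x)$ and $(X',x')$ be pointed subsets of real vector spaces. We write $(X,x)\simeq(X',x')$ if there are affine maps that exchange $x$ and $x'$ and restrict to mutually inverse bijections between a neighborhood of $x$ in $X$ and a neighborhood of $x'$ in $X'$. This is an equivalence relation, and it is compatible with products. We abbreviate $(\R^n,0)$ to $\R^n$.

Let $Y$ be a set with a base point $y^*$. For a finite family $\Phi$ of functions $Y\to\K$, let $\trop(\Phi)$ be the set of vectors $\val\Phi(y)$, where $y$ ranges over the points at which no member of $\Phi$ vanishes.

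\begin{definition}
Suppose that no member of $\Phi$ vanishes at $y^*$. We say that $\Phi$ \emph{controls} a finite family $\Psi$ if there are an affine map $L$ and a neighborhood $U$ of $\val\Phi(y^*)$ such that $\val\Psi(y)=L(\val\Phi(y))$ for all $y\in Y$ with $\val\Phi(y)\in U$. In particular no member of $\Psi$ vanishes at such a point $y$.
\end{definition}

\begin{lemma}\label{lem:control}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\psi$ be a finite sum of terms, each of which is plus or minus a Laurent monomial in functions controlled by $\Phi$. If exactly one term has the least valuation at $y^*$, then $\Phi$ controls $\psi$.
\item If $\Phi$ and $\Psi$ control each other, then
\[
(\trop(\Phi),\val\Phi(y^*))\simeq(\trop(\Psi),\val\Psi(y^*)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) When $\val\Phi(y)$ is near $\val\Phi(y^*)$, the valuation of each term is an affine function of $\val\Phi(y)$. So the same term remains the unique smallest one, and it gives the valuation of $\psi$.

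(ii) Let $(L,U)$ and $(L',U')$ witness the two directions. Then $L$ and $L'$ are mutually inverse bijections between $\trop(\Phi)\cap U\cap L^{-1}(U')$ and $\trop(\Psi)\cap U'\cap (L')^{-1}(U)$.
\end{proof}

\section{The entropy map of block matrices}\label{sec:blocks}

We show that any local structure found in a fixed $\Gcal_{a,b}$ appears in $\Ecal_d$, repeated a quadratic number of times. Base points will be chosen using the following fact. If $W\subset\R$ is a finite dimensional $\Q$-subspace, then there are arbitrarily many, arbitrarily large real numbers that are $\Q$-linearly independent modulo $W$.

\begin{lemma}\label{lem:blocks}
Let $w\in\Gcal_{a,b}$ and $0\le s\le\lfloor a'/a\rfloor\lfloor b'/b\rfloor$. There is a point $w'\in\Gcal_{a',b'}$ with
\[
(\Gcal_{a',b'},w')\simeq(\Gcal_{a,b},w)^s\times\R^{a'b'-sab}.
\]
\end{lemma}

\begin{proof}
Partition the positions of an $a'\times b'$ matrix into $s$ blocks of size $a\times b$ and blocks of size $1\times1$. On $Y=\K^{a'\times b'}$, let $\Phi$ consist of the minors of the blocks and let $\Psi$ consist of all minors. Then $\trop(\Phi)=\Gcal_{a,b}^s\times\R^{a'b'-sab}$ and $\trop(\Psi)=\Gcal_{a',b'}$.

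To define the base point, fill each of the $s$ blocks with a matrix realizing $w$ and the other blocks with $1$. Then, separately in each block, multiply every row and every column by a power of $t$. Choose all these exponents to be $\Q$-linearly independent modulo the $\Q$-span $W$ of the coordinates of $w$. These scalings act on $\Gcal_{a,b}$ by translations, so they do not change its local structure.

Expand a minor with rows $I$ and columns $J$ as a sum over bijections $I\to J$. Group the bijections according to the sets of rows $I_\beta$ and columns $J_\beta$ that they match inside each block $\beta$. Each group sums to plus or minus the product of the block minors indexed by the sets $I_\beta\times J_\beta$. At the base point, the valuation of this product modulo $W$ determines all the sets $I_\beta$ and $J_\beta$. So the groups have distinct valuations, and $\Phi$ controls $\Psi$. Conversely $\Psi$ contains $\Phi$. Now apply Lemma \ref{lem:control}.
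\end{proof}

\begin{lemma}\label{lem:flags}
Let $w\in\Gcal_{a,b}$ and $d=a+b$. There is a strictly supermodular $h\in\Ecal_d$ with
\[
(\Ecal_d,h)\simeq(\Gcal_{a,b},w)\times\R^{N_d-ab}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of invertible lower triangular $d\times d$ matrices. Each $A\in Y$ factors uniquely as
\[
A=TL,\qquad T=\begin{pmatrix}\Id_b&0\\ B&\Id_a\end{pmatrix},\qquad L=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},
\]
where $B\in\K^{a\times b}$ and $L_1,L_2$ are invertible and lower triangular. Let $\Phi$ consist of the minors of $B$ and the $N_d-ab$ entries of $L_1,L_2$ on or below the diagonal. Let $\Psi$ consist of the flag minors of $A$. Then $\trop(\Phi)=\Gcal_{a,b}\times\R^{N_d-ab}$ and $\trop(\Psi)=\Fcal_d$. At the base point let $B$ realize $w$, and let these entries of $L_1,L_2$ have valuations that are $\Q$-linearly independent modulo the span of the coordinates of $w$.

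By the Cauchy--Binet formula, $D_I(A)=\sum_J\det(T_{I\times J})D_J(L)$. Each minor of $T$ is identically $0$, or $\pm1$, or plus or minus a minor of $B$. Expand each $D_J(L)$ into monomials in the entries of $L$, and discard the terms that vanish identically. Some term remains, because $D_I$ is not identically zero on $Y$. Distinct terms involve distinct monomials in the entries of $L$, so they have distinct valuations at the base point. Hence $\Phi$ controls $\Psi$.

Conversely, the entries of $L_1,L_2$ are entries of $A$, and $A_{ij}=D_{[j-1]\cup i}(A)/D_{[j-1]}(A)$ for $i\ge j$. Every minor of $B$ has the form $\pm D_I(A)/D_{[b]}(A)$ with $|I|=b$. So $\Psi$ controls $\Phi$, and $\Fcal_d$ has the stated local structure at some point.

By \eqref{eq:theta} we may translate this point by a large multiple of $\theta$, which makes it strictly supermodular. Near such a point $\Fcal_d$ and $\Ecal_d$ agree, by Proposition \ref{prop:ARVY}.
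\end{proof}

\begin{proposition}\label{prop:amplify}
Let $w\in\Gcal_{a,b}$, $d\ge a+b$ and $0\le s\le\lfloor d/(a+b)\rfloor^2$. There is a strictly supermodular $h\in\Ecal_d$ with
\[
(\Ecal_d,h)\simeq(\Gcal_{a,b},w)^s\times\R^{N_d-sab}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:blocks} with $a'=a\lfloor d/(a+b)\rfloor$ and $b'=d-a'$, and then Lemma \ref{lem:flags}.
\end{proof}

\section{Cross-ratio systems in the tropical Grassmannian}\label{sec:cross}

The six \emph{cross-ratio functions} are
\[
x,\qquad \frac1x,\qquad 1-x,\qquad \frac1{1-x},\qquad \frac{x}{x-1},\qquad \frac{x-1}{x}.
\]
Each is plus or minus a Laurent monomial in $x$ and $1-x$. The list is closed under $c\mapsto1/c$ and $c\mapsto1-c$.

\begin{definition}
A \emph{cross-ratio system} consists of variables $x_1,\dots,x_n$ and rational functions $R_1,\dots,R_m$, called \emph{relations}. Each relation has the form
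\begin{equation}\label{eq:relation}
R=c_1(x_{i_1})\cdots c_\ell(x_{i_\ell}),
\end{equation}
where the \emph{length} $\ell$ is $2$ or $3$, the indices $i_1,\dots,i_\ell$ are distinct, and the $c_s$ are cross-ratio functions. Let $\Tcal\subset\R^{2n+m}$ be the set of vectors
\[
\bigl((\val x_i)_i,\ (\val(1-x_i))_i,\ (\val(R_j(x)-1))_j\bigr),
\]
where $x\in(\K\setminus\{0,1\})^n$ and $R_j(x)\ne1$ for all $j$. We say that $x$ \emph{lies over} this vector. A point of $\Tcal$ is \emph{admissible} if its first $2n$ coordinates are zero and its last $m$ coordinates are positive.
\end{definition}

Near an admissible point, $\Tcal$ records the valuations of the points that nearly solve the equations $R_j=1$. The next theorem reproduces this set exactly inside a tropical Grassmannian.

\begin{theorem}\label{thm:transfer}
Consider a cross-ratio system with $n$ variables and relations of lengths $\ell_1,\dots,\ell_m$. Put
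\[
a=2n+1,\qquad b=2n+\sum_{j=1}^m(\ell_j+1).
\]
For every admissible $\tau\in\Tcal$ there is a point $w\in\Gcal_{a,b}$ with
\[
(\Gcal_{a,b},w)\simeq(\Tcal,\tau)\times\R^{ab-n}.
\]
\end{theorem}

Each variable will be the cross-ratio of four vectors in its own plane. Each relation will be a cycle of columns that passes through the planes of its variables. All cycles also pass through one common line, and this keeps different relations from interacting.

\begin{proof}
\emph{Step 1: coordinates on the matrices.}
Write $\K^a=\K e\oplus V_1\oplus\dots\oplus V_n$, where $e$ is a standard basis vector and $V_i$ is spanned by two further standard basis vectors $v_{i1},v_{i2}$. Let $[\cdot\,,\cdot]$ denote the determinant on $V_i$. For nonzero $\lambda_i,\mu_i,\nu_i$ put
\[
v_{i3}=\lambda_i(v_{i1}+\nu_iv_{i2}),\qquad v_{i4}=\mu_i(v_{i1}+\nu_ix_iv_{i2}).
\]
The six \emph{brackets} of pairs among $v_{i1},\dots,v_{i4}$ are, up to sign,
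\begin{equation}\label{eq:brackets}
1,\quad\lambda_i,\quad\mu_i,\quad\lambda_i\nu_i,\quad\mu_i\nu_ix_i,\quad\lambda_i\mu_i\nu_i(1-x_i).
\end{equation}
These four vectors have cross-ratio $x_i$, and reordering them yields all six cross-ratio functions of $x_i$. So for a relation \eqref{eq:relation} and $1\le s\le\ell$, we can name the four vectors of $V_{i_s}$ as $p_s,q_s,r_s,r_s'$ in such a way that
\begin{equation}\label{eq:cross}
c_s\coloneqq c_s(x_{i_s})=\frac{[p_s,r_s']\,[q_s,r_s]}{[q_s,r_s']\,[p_s,r_s]}.
\end{equation}
We also put $q_0=p_{\ell+1}=e$. Here and below, the dependence on the relation is omitted from the notation.

Form an $a\times b$ matrix $B$ with two columns $u_{i3},u_{i4}$ for each variable and $\ell+1$ columns $g_0,\dots,g_\ell$ for each relation:
\begin{equation}\label{eq:columns}
u_{ij}=v_{ij}+\sum_v\xi\,v\quad(j=3,4),\qquad\quad
g_s=\alpha_sq_s+\beta_sp_{s+1}+\sum_v\xi\,v\quad(0\le s\le\ell).
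\end{equation}
In $u_{ij}$ the sum runs over the standard basis vectors outside $V_i$. In $g_s$ it runs over a fixed set of $a-2$ standard basis vectors that complete $q_s,p_{s+1}$ to a basis. Such a set exists by \eqref{eq:brackets}, because $q_s$ and $p_{s+1}$ lie in different summands of $\K^a$. Every summand of every column has its own coefficient $\xi$. For $j=1,2$ we write $u_{ij}=v_{ij}$, viewed as a column of $(\Id\,|\,B)$.

Let $Y$ be the set of tuples $(x,\lambda,\mu,\nu,\alpha,\beta,\xi)$ of nonzero elements of $\K$ with all $x_i\ne1$. It has $ab$ coordinates. By \eqref{eq:brackets} and Cramer's rule in each $V_i$, every coordinate and every $1-x_i$ is plus or minus a Laurent monomial in minors of $B$ of size at most $2$. The same formulas show that every matrix with no vanishing minor comes from a point of $Y$. So the family $\Psi$ of all minors of $B$ has $\trop(\Psi)=\Gcal_{a,b}$.

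For each relation and each $S\subset[\ell]$, define
\[
\gamma=(-1)^{\ell+1}\prod_{s=0}^{\ell}\frac{\beta_s}{\alpha_s}\ \prod_{s=1}^{\ell}\frac{[p_s,r_s]}{[q_s,r_s]},\qquad\quad \gamma_S=\gamma\prod_{s\in S}c_s .
\]
Take the $ab-n$ coordinates other than the $x_i$, and in each relation replace $\beta_\ell$ by $1-\gamma$. Call the resulting functions \emph{free}. Let $\Phi$ consist of the free functions and all $x_i$, $1-x_i$ and $R_j-1$. We may prescribe $x$ and any nonzero values of the free functions with all $\val(1-\gamma)>0$, and then solve for the coefficients $\beta_\ell$. Hence $\trop(\Phi)$ agrees with $\Tcal\times\R^{ab-n}$ on the open set where all the coordinates $\val(1-\gamma)$ are positive. It remains to find a base point over $\tau$, in this open set, at which $\Phi$ and $\Psi$ control each other.

\smallskip
\emph{Step 2: the base point.}
Choose $x$ over $\tau$ and put $\lambda_i=\mu_i=\nu_i=1$. Then all brackets and all cross-ratio functions of the $x_i$ have valuation $0$. Fix a number $\rho$ larger than every $\val(R_j-1)$, and put $1-\gamma=t^\rho$ for every relation. Let $W$ be the $\Q$-span of $\rho$ and the numbers $\val(R_j-1)$.

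Choose the free coefficients $\alpha_s,\beta_s$ of all relations so that their valuations are $\Q$-linearly independent modulo $W$. Since $\val\gamma=0$, each relation satisfies
\begin{equation}\label{eq:balance}
\sum_{s=0}^\ell\val\alpha_s=\sum_{s=0}^\ell\val\beta_s .
\end{equation}
Let $K$ be the sum of the absolute values of the valuations of all coefficients $\alpha_s,\beta_s$. Choose the coefficients $\xi$ with
\begin{equation}\label{eq:large}
\val\xi>2K+\rho,
\end{equation}
so that their valuations, together with those of the free $\alpha_s,\beta_s$, are still independent modulo $W$. Then the $m$ equations \eqref{eq:balance} span all $\Q$-linear dependencies modulo $W$ among the valuations of the coefficients $\alpha,\beta,\xi$.

\smallskip
\emph{Step 3: $\Phi$ controls every $1-\gamma_S$.}
The family $\Phi$ controls the brackets and the cross-ratio functions of the $x_i$. It controls $\gamma=1-(1-\gamma)$, and therefore $\beta_\ell$. Next we have the identities
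\begin{align}
1-\gamma R&=-\gamma(R-1)+(1-\gamma),\label{eq:gammaR}\\
1-\gamma c_s&=(1-c_s)+(1-\gamma)c_s,\notag\\
1-\gamma R/c_s&=(1-1/c_s)+(1-\gamma R)/c_s.\notag
\end{align}
In each line, the first summand on the right has smaller valuation at the base point than the second. Since $\ell\le3$, these lines cover every nonempty $S$. So $\Phi$ controls all the functions $1-\gamma_S$. Their valuations at the base point are $0$, $\val(R-1)$ or $\rho$. In particular they lie in $W$ and are at most $\rho$.

\smallskip
\emph{Step 4: $\Phi$ controls $\Psi$.}
Expand a maximal minor of $(\Id\,|\,B)$ multilinearly, using \eqref{eq:columns}. A term of the expansion chooses one summand from each column of the minor. It is nonzero exactly when the chosen vectors are $e$ and two different vectors of each $V_i$. It then equals plus or minus the product of the chosen coefficients and $n$ brackets. We discard the other terms. At least one term remains, since the minor is not identically zero on $Y$.

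Call two terms \emph{tied} if their valuations at the base point agree modulo $W$. Consider two distinct tied terms. By the last sentence of Step 2, they contain the same coefficients $\xi$, so they make the same choices in the columns $u_{ij}$. For the same reason, each relation falls under one of two cases:
\begin{enumerate}[label=(\alph*)]
\item the two terms make the same choices in the columns of this relation;
\item one term contains all of $\alpha_0,\dots,\alpha_\ell$ and the other contains all of $\beta_0,\dots,\beta_\ell$.
\end{enumerate}
In case (b) each of the two terms takes the vector $e$ from a column of that relation, because $q_0=p_{\ell+1}=e$. A term uses $e$ only once. So case (b) occurs for exactly one relation, and either term determines which. It follows that a class of tied terms has at most two members.

Consider a class with two members, and the relation for which (b) holds. In $V_{i_s}$ one term uses $q_s$ and the other uses $p_s$. The second vector $z_s$ of $V_{i_s}$ comes from a column outside this relation, so it is common to both terms. It differs from $p_s$ and from $q_s$, so $z_s\in\{r_s,r_s'\}$. Let $S=\{s:z_s=r_s'\}$, and let $T$ be the term that contains the $\alpha_s$. In the columns $g_0,\dots,g_\ell$, the two terms use $(e,q_1,\dots,q_\ell)$ and $(p_1,\dots,p_\ell,e)$. By \eqref{eq:cross}, the ratio of the second term to $T$ is
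\[
(-1)^\ell\prod_{s=0}^\ell\frac{\beta_s}{\alpha_s}\ \prod_{s=1}^\ell\frac{[p_s,z_s]}{[q_s,z_s]}=-\gamma_S .
\]
So the class sums to $T(1-\gamma_S)$. By Step 3, the valuation of this sum at the base point is congruent to $\val T$ modulo $W$.

Thus each class sums to plus or minus a monomial in functions controlled by $\Phi$, and different classes have different valuations at the base point. By Lemma \ref{lem:control}(i), $\Phi$ controls the minor.

\smallskip
\emph{Step 5: $\Psi$ controls $\Phi$.}
By Step 1, the family $\Psi$ controls all coordinates of $Y$ and all $1-x_i$. So it controls each $\gamma$ and every term in Step 4. Only $1-\gamma$ and $R-1$ remain.

Fix a relation and let $S$ be $\emptyset$ or $[\ell]$. Put $z_s=r_s$ in the first case and $z_s=r_s'$ in the second. Let $M$ be the maximal minor with the following columns: $g_0,\dots,g_\ell$; for each $s$, the column $u_{i_sj}$ for which $v_{i_sj}=z_s$; and $u_{i1},u_{i2}$ for every $i\notin\{i_1,\dots,i_\ell\}$. In a term of $M$ with no coefficient $\xi$, exactly one of $g_{s-1}$ and $g_s$ supplies a vector of $V_{i_s}$. So these two columns both choose $\alpha$ or both choose $\beta$. There are therefore exactly two such terms, and they sum to $T(1-\gamma_S)$ as in Step 4. Hence
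\[
T(1-\gamma_S)=M-(\text{the terms of $M$ that contain some }\xi).
\]
At the base point, the left side has valuation at most $K+\rho$. By \eqref{eq:large}, each term that contains a $\xi$ has valuation greater than $K+\rho$. So $M$ is the unique summand of least valuation on the right. This shows that $\Psi$ controls $1-\gamma$ and $1-\gamma R$.

Finally, \eqref{eq:gammaR} gives $\gamma(R-1)=(1-\gamma)-(1-\gamma R)$, and the two summands have different valuations at the base point. So $\Psi$ controls $R-1$. Lemma \ref{lem:control}(ii) completes the proof.
\end{proof}

\section{Failure of purity over real Puiseux series}\label{sec:nonpure}

All our systems begin with two variables $\omega_1,\omega_2$ and the two relations
\begin{equation}\label{eq:minusone}
R_1=\omega_2/\omega_1,\qquad R_2=\omega_1\omega_2,
\end{equation}
whose purpose is to produce the constant $-1$. A point of $(\K\setminus\{0,1\})^n$ is an \emph{approximate solution} of such a system if $\omega_1\in-1+\mm$ and $R_j\in1+\mm$ for all $j$. Any prescribed values $R_1,R_2\in1+\mm$ are attained by
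\begin{equation}\label{eq:sqrt}
\omega_1=-\sqrt{R_2/R_1},\qquad\omega_2=R_1\omega_1,
\end{equation}
where the square root is given by the binomial series.

\begin{lemma}\label{lem:approx}
Let $\tau$ be an admissible point of a system that contains \eqref{eq:minusone}. Every point that lies over a sufficiently small neighborhood of $\tau$ is an approximate solution.
\end{lemma}

\begin{proof}
Near $\tau$ we have $\val(R_j-1)>\max(0,\val(1-\omega_1))$ for all $j$. So
\[
(\omega_1-1)(\omega_1+1)=(R_2-R_1)/R_1
\]
has larger valuation than $\omega_1-1$. This means that $\omega_1+1\in\mm$.
\end{proof}

The following system encodes the conic $3x(1-x)+y(1-y)=1$, whose only real point is $(\frac12,\frac12)$.

\begin{example}\label{ex:conic}
Take the eight variables $\omega_1,\omega_2,\omega_3,x,x',y,y',z$, the relations \eqref{eq:minusone}, and
\begin{gather*}
R_3=\frac{\omega_1(1-\omega_2)}{\omega_3},\qquad
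R_4=\frac{(1-\omega_3)\,x}{x'},\qquad
R_5=\frac{x'(1-x)}{z},\\
R_6=\frac{y}{y'},\qquad
R_7=\frac{y'(1-y)}{1-z}.
\end{gather*}
Three relations have length $2$ and four have length $3$. So in Theorem \ref{thm:transfer} we have $a=17$ and $b=16+3\cdot3+4\cdot4=41$.
\end{example}

\begin{proposition}\label{prop:conic}
Let $k=\R$. The system of Example \ref{ex:conic} has an admissible point $\tau$ with $(\Tcal,\tau)\simeq\R^7$. Consequently $(\Gcal_{17,41},w)\simeq\R^{17\cdot41-1}$ for some $w$.
\end{proposition}

\begin{proof}
At an approximate solution we have $\bar\omega_1=\bar\omega_2=-1$ and $\bar\omega_3=-2$. The last four relations then give $z=3\kappa\,x(1-x)$ and $1-z=\kappa'y(1-y)$ with $\kappa,\kappa'\in1+\mm$. So $(x,y)$ is a zero of the polynomial $3\kappa\,x(1-x)+\kappa'y(1-y)-1$. Its reduction is
\[
-3\bigl(x-\tfrac12\bigr)^2-\bigl(y-\tfrac12\bigr)^2 .
\]
By Lemma \ref{lem:aniso} we get $x,y\in\frac12+\mm$. The residues of the eight variables are therefore
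\[
-1,\quad-1,\quad-2,\quad\tfrac12,\quad\tfrac32,\quad\tfrac12,\quad\tfrac12,\quad\tfrac34 .
\]
None of these is $0$ or $1$. By Lemma \ref{lem:approx}, near any admissible point the set $\Tcal$ lies in $\{0\}\times\R^7$.

Conversely, take real numbers $\rho_1,\dots,\rho_7$ with $\rho\coloneqq\min(\rho_1,\dots,\rho_6)>\rho_7>0$. Put $x=\frac12$ and $y=\frac12+t^{\rho_7/2}$. Determine the other six variables from \eqref{eq:sqrt} and the equations $R_j=1+t^{\rho_j}$ for $j\le6$. Modulo $t^\rho\Ocal$ we have $z\equiv\frac34$ and $y'\equiv y$, and hence
\[
R_7\equiv4y(1-y)=1-4t^{\rho_7}.
\]
So $(0;\rho_1,\dots,\rho_7)\in\Tcal$. These points fill a neighborhood of $\tau=(0;2,2,2,2,2,2,1)$ in $\{0\}\times\R^7$, which proves the first claim. The second follows from Theorem \ref{thm:transfer}, since $n=8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Apply Proposition \ref{prop:amplify} to the point $w$ of Proposition \ref{prop:conic}. Here $a+b=58$, and we obtain a strictly supermodular $h$ with $(\Ecal_d,h)\simeq\R^{N_d-s}$. In any fan structure on $\Ecal_d$, the maximal cones that contain $h$ have dimension $N_d-s$.
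\end{proof}

For instance, $\Ecal_{58}$ has maximal cones of dimensions $1711$ and $1710$. Using Lemma \ref{lem:blocks} in place of Proposition \ref{prop:amplify} gives the analogous statement for Grassmannians.

\begin{corollary}\label{cor:grass}
Let $k=\R$, $a\ge17$ and $b\ge41$. For each integer $s$ with $0\le s\le\lfloor a/17\rfloor\lfloor b/41\rfloor$, the real tropical Grassmannian $\Gcal_{a,b}$ coincides near one of its points with an affine space of dimension $ab-s$. In particular it is not pure.
\end{corollary}

\section{Universality and other coefficient fields}\label{sec:universal}

We now replace the conic by a more general hypersurface. The point requiring care is that no auxiliary variable may have residue $0$ or $1$. We ensure this by computing only with numbers that are greater than $1$ or negative.

\begin{lemma}\label{lem:program}
Let $f\in\Z[y_0,\dots,y_r]$ be nonconstant, with top degree form anisotropic over $k$ and with nonempty zero set $Z\subset k^{r+1}$. Assume that $k=\R$ or $Z\subset\Q^{r+1}$, and that all coordinates of all points of $Z$ exceed $\frac12$. Then there is a cross-ratio system containing \eqref{eq:minusone}, in $y_0,\dots,y_r$ and some auxiliary variables, with $n-m=r$ and the following properties.
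\begin{enumerate}[label=(\roman*)]
\item At every approximate solution we have $y\in\Ocal^{r+1}$ and $\bar y\in Z$, and each auxiliary variable $z$ satisfies $\val z=\val(1-z)=0$.
\item If some point of $Z$ has no coordinate equal to $1$, then $\Tcal$ has an admissible point.
\item Let $y_1,\dots,y_r\in\Ocal\setminus\{1\}$, and let $\zeta\in k\setminus\{1\}$ be a simple root of $f(\,\cdot\,,\bar y_1,\dots,\bar y_r)$. Then $y_1,\dots,y_r$ extend to an approximate solution with $\bar y_0=\zeta$ and with any prescribed values $R_1,\dots,R_m\in1+\mm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $2^{1+\deg f}f(y)=P(2y)-Q(2y)$, where $P$ and $Q$ have positive even coefficients and no monomial in common. Both are nonzero, since $f$ has a zero with positive coordinates. We compute $P(2y)$ and $Q(2y)$ by the following program. Start with the constant $2$ and form the products $2y_i$. Obtain each coefficient by adding copies of $2$, multiply it by the required factors $2y_i$ one at a time, and add up the resulting monomials. At a point of $Z$, the output of every step is greater than $1$.

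Begin with \eqref{eq:minusone} and encode the steps as follows.
\[
\begin{array}{lll}
\text{step}&\text{new variables}&\text{new relations}\\[2pt]\hline\\[-10pt]
z=2& z&(1-\omega_1)/z\\
z=uv& z& uv/z\\
z=u+v\quad& z',\ z'',\ z\quad&\omega_1v/z',\quad z'/(uz''),\quad u(1-z'')/z
\end{array}
\]
In each product of the program the two factors are different variables, so these are valid relations. Finish with $R_m=z_P/z_Q$, where $z_P$ and $z_Q$ are the variables that hold $P(2y)$ and $Q(2y)$. There are $m-1$ auxiliary variables, including $\omega_1$ and $\omega_2$. Hence $n-m=r$.

Fix values $\omega_1\in-1+\mm$ and $R_1,\dots,R_m\in1+\mm$. The three kinds of step then read
\[
z=2\kappa,\qquad z=\kappa uv,\qquad z=\kappa u+\kappa v,
\]
and in the last case $z'=-\kappa v$ and $z''=-\kappa v/u$. Each occurrence of $\kappa$ stands for some element of $1+\mm$ that depends only on the fixed values. So $z_P=\tilde P(y)$ and $z_Q=\tilde Q(y)$, where $\tilde P$ and $\tilde Q$ are polynomials over $\Ocal$ of degree at most $\deg f$ that reduce to $P(2y)$ and $Q(2y)$. The last relation says that $y$ is a zero of
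\[
F\coloneqq\tilde P-R_m\tilde Q,\qquad\text{and we have}\qquad \bar F=2^{1+\deg f}f .
\]

By Lemma \ref{lem:aniso}, every zero of $F$ lies in $\Ocal^{r+1}$ and reduces into $Z$. The outputs of the steps then have residues greater than $1$. The variables $\omega_1,\omega_2,z',z''$ have negative residues. This proves (i).

For (iii), define $\omega_1,\omega_2$ by \eqref{eq:sqrt}. Hensel's lemma lifts $\zeta$ to a root $y_0$ of $F(\,\cdot\,,y_1,\dots,y_r)$. The steps then define the other auxiliary variables, and their residues avoid $0$ and $1$ as above.

For (ii), run the program at the given point of $Z$ with $\omega_1=\omega_2=-1$. This gives $x^\circ\in(k\setminus\{0,1\})^n$ with $R_j(x^\circ)=1$ for all $j$. The set $x^\circ+\mm^n$ is Zariski dense in $\K^n$, and no $R_j$ is constant. So this set contains a point at which all $R_j\ne1$, and that point lies over an admissible point of $\Tcal$.
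\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
For each face $\sigma\in\Delta$, including the empty face, let $o_\sigma\in\Z^{r+1}$ have $i$-th coordinate $1$ for $i\in\sigma$ and $2$ for all other $i\in\{0,\dots,r\}$. Put
\[
f(y)=\prod_{\sigma\in\Delta}\bigl(9\,\|y-o_\sigma\|^2-1\bigr).
\]
Its real zero set $Z$ is a disjoint union of spheres of radius $\frac13$, on which all coordinates are at least $\frac23$. Its top degree form is a power of $9\|y\|^2$. So Lemma \ref{lem:program} applies.

On the sphere centered at $o_\sigma$, the coordinate $y_i$ can equal $1$ only if $i\in\sigma$. Hence, by (i), at an approximate solution the vector
\[
u=(\val(1-y_1),\dots,\val(1-y_r))
\]
lies in $C(\Delta)$, and the others among the first $2n$ coordinates of $\Tcal$ vanish.

Conversely, let $u\in C(\Delta)$ have support $\sigma$. Put $y_i=1+t^{u_i}$ for $i\in\sigma$, and $y_i=2$ for $i\in[r]\setminus\sigma$. Then $\zeta=\frac73$ is a simple root of $f(\,\cdot\,,\bar y_1,\dots,\bar y_r)$, because it is a simple root of the factor indexed by $\sigma$ and the other factors are positive there. By (iii), the vector $u$ occurs together with arbitrary positive values of the coordinates $\val(R_j-1)$.

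In particular $\tau=(0;1,\dots,1)$ belongs to $\Tcal$ and is admissible. With Lemma \ref{lem:approx}, the last two paragraphs give $(\Tcal,\tau)\simeq(C(\Delta),0)\times\R^m$. Since $n-m=r$, Theorem \ref{thm:transfer} yields a point $w$ with
\[
(\Gcal_{a,b},w)\simeq(C(\Delta),0)\times\R^{ab-r}.
\]
Proposition \ref{prop:amplify} with $s=1$ proves the theorem for all $d\ge a+b$.
\end{proof}

\begin{example}
Let $k=\R$ and let $d$ be large. Taking for $\Delta$ a single vertex, we find a point where $\Ecal_d$ is locally a half-space of dimension $N_d$. So $\Ecal_d$ has boundary in the interior of $\Scal_d$, and no positive weights make it balanced there. Taking two disjoint edges, we find a point where two sheets of dimension $N_d$ meet only in codimension $2$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:fields}]
(1) Let $X$ be the variety of lower triangular matrices with no vanishing flag minor. It is irreducible of dimension $N_d$ and is defined over $\Q$. The entries on or below the diagonal are ratios of flag minors, so the flag minors embed $X$ as a closed subvariety of a torus. By the Structure Theorem \cite[Chapter 3]{MS15}, its tropicalization is a pure fan of dimension $N_d$. This fan contains $\Fcal_d$.

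The field $\K$ contains the generalized Puiseux series over $\overline\Q$. This subfield is complete, with value group $\R$ and algebraically closed residue field of characteristic zero, so it is algebraically closed. By the Fundamental Theorem \cite[Chapter 3]{MS15}, every point of the tropicalization of $X$ is attained over it. So $\Fcal_d$ is a pure fan of dimension $N_d$, and $\Ecal_d=\Fcal_d\cap\Scal_d$ is a fan.

Let $h\in\Ecal_d$ and $\varepsilon>0$. By \eqref{eq:theta}, the point $h+\varepsilon\theta$ is a strictly supermodular point of $\Fcal_d$. So it lies in a cone of $\Ecal_d$ of dimension $N_d$. Letting $\varepsilon\to0$ shows that $h$ does too.

(2) Some nonconstant polynomial with integer coefficients has no root in $k$. Otherwise $k$ would contain a copy of every finite Galois extension of $\Q$, by the primitive element theorem, and hence an algebraic closure of $\Q$. The homogenization $G$ of this polynomial is an anisotropic binary form.

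Apply Lemma \ref{lem:program} to $f=G(y_0-2,y_1-2)$. Here $r=1$ and $Z=\{(2,2)\}$. By (ii) there is an admissible point $\tau$. By (i) and Lemma \ref{lem:approx}, near $\tau$ the set $\Tcal$ lies in $\{0\}\times\R^m$, where $m=n-1$. By Theorem \ref{thm:transfer}, some point of $\Gcal_{a,b}$ has a neighborhood that lies in an affine space of dimension $ab-1$. Put $d_0=a+b$ and apply Proposition \ref{prop:amplify} with $s=\lfloor d/d_0\rfloor^2$.
\end{proof}

\begin{problem}
For $k=\R$, what is the least $d$ such that $\Ecal_d$ is not pure? By \cite{EM22} and Theorem \ref{thm:real}, it lies between $4$ and $58$.
\end{problem}

\begin{problem}
For $k=\R$, is there a constant $c>0$ such that every maximal cone of every $\Ecal_d$ has dimension at least $cd^2$?
\end{problem}

\section{Conclusion}

In characteristic zero, the pure fans found in \cite{EM22} for $d\le3$ persist in all dimensions exactly when the coefficient field contains all algebraic numbers. Over every other such field, a positive proportion of the expected dimension is lost at some point of the image once $d$ is large. Over $\R$, where the image describes ordinary Gaussian entropies at large scale, the cone over any finite simplicial complex occurs locally, up to a linear factor. The examples in Sections \ref{sec:nonpure} and \ref{sec:universal} use characteristic zero, and we have not treated coefficient fields of positive characteristic.

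\end{document}
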